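# Strategic Learning with a Hypothesis in Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies strategic experimentation by $N$ players who each have a safe arm and the same $M$ exponential risky arms. Good arms are equally productive, breakthroughs are conclusive, and actions and outcomes are public. The arms may be arbitrarily correlated. I allow history-dependent strategies and public randomization, and let the period length vanish. Suppose effort is indivisible and some experimentation is worthwhile. Then the first best is attainable if the planner's cutoff lies below a number that depends only on the support of the prior, and unattainable if it lies above. In the latter case, for all but countably many values of the stakes, the best pure-equilibrium payoff converges to the value of a constrained planner's problem. The arms in use must on average meet the planner's cutoff, and one arm must meet the single-agent cutoff when the team stops. With perfectly divisible effort, the first best is always attainable in the limit.

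**Keywords:** Strategic Experimentation, Multi-Armed Bandit, Correlated Arms, Free-Riding, Perfect Bayesian Equilibrium, R&D Teams.

**JEL Classification Numbers:** C73, D83, O32.

## 1 Introduction

A research team seldom has just one idea. Suppose several laboratories share a list of candidate treatments for a disease. Some candidates rest on the same theory, others on rival theories, and perhaps none of them works. Each laboratory pays for its own trials, but all can adopt a treatment once it has succeeded anywhere. How much of the gain from cooperation can they secure without contracts?

Klein (2013) studies this question for two players, two incompatible hypotheses and Markov strategies. He leaves the analysis of history-dependent equilibria open. For a single hypothesis, Hörner, Klein & Rady (2022) have since provided that analysis. With conclusive breakthroughs and indivisible effort, they find that the team gives up at the single-agent cutoff $p_1^*$, whereas a planner would continue to a lower cutoff $p_N^*$. The obstacle is that nobody can be rewarded for the last experiment.

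I allow any number of players and hypotheses, and any correlation among the hypotheses. As in Klein's model, all good arms are equally productive and everything is publicly observed. The results concern payoffs in the frequent-action limit, with public randomization.

First, with indivisible effort, the obstacle constrains only one hypothesis. If the team keeps a single arm above $p_1^*$, the prospect of cooperating on that arm can enforce work on all the others. Theorem 5.1 turns this into an exact description of the best pure equilibrium for generic stakes. Under negative correlation, failures on one arm can even create the required optimism about another. A team may then experiment at priors at which none of its members would start alone.

Second, whether the obstacle arises at all depends on which states are possible, and not on their probabilities. Let $\nu$ be the largest share of effort that can be guaranteed to fall on good arms. With indivisible effort, and provided the planner wants to start, the first best is attainable if $\nu>p_N^*$. It is unattainable, even in mixed strategies, if $\nu<p_N^*$ (Theorem 5.2). This confirms a suggestion in Klein's conclusion and shows that his threshold for it is sharp.

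Third, with perfectly divisible effort there need be no last experiment, and the first best is attainable for all priors and stakes (Theorem 5.3).

Section 2 discusses earlier work and Section 3 sets up the game. Section 4 treats the planner, and Section 5 states the main results. Section 6 solves two correlation structures explicitly, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Literature

Strategic experimentation goes back to Bolton & Harris (1999), and its exponential version to Keller, Rady & Cripps (2005). Klein & Rady (2011) assign negatively correlated arms to different players, while Klein (2013) gives both players both arms. These papers concentrate on Markov equilibria. Chatterjee & Evans (2004) study project choice by rivals, and Wu (2026) studies a single agent with many correlated approaches.

The closest paper is Hörner, Klein & Rady (2022). They find the best and worst equilibrium payoffs in the frequent-action limit, with one risky arm and two states. Their payoff processes are more general than mine, and I recover their result for conclusive news as the case $M=1$. I use their discretization and their idea of punishing by a randomly terminated suspension of experimentation. Their analysis builds on closed-form value functions of a scalar belief, which are not available here. The last-experiment argument for one arm also appears in Heidhues, Rady & Strack (2015) and in Renault, Solan & Vieille (2025). Both papers obtain more experimentation by making outcomes private.

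Several other ideas are borrowed. Supporting cooperation by a reward at the end is due to Benoît & Krishna (1985), and pooling incentives across activities to Bernheim & Whinston (1990). Avoiding a last contribution by ever smaller steps appears in Marx & Matthews (2000), in Lockwood & Thomas (2002), and in the infinite-switching equilibria of Keller et al. (2005). My construction combines the recursive method of Abreu, Pearce & Stacchetti (1990) with a potential function in the sense of Monderer & Shapley (1996).

## 3 The Model

There are $N\ge2$ players. Each has a safe arm with flow payoff $s>0$, and risky arms $1,\dots,M$. The state $\theta\in\{0,1\}^M$ is common to all players, and arm $j$ is good if $\theta_j=1$. A bad arm never pays. A good arm used at intensity $a$ produces lump sums at Poisson rate $\lambda a$, with expected flow payoff $ga$, where $g>s$. Given $\theta$, arrivals are independent. Payoffs are discounted at rate $r>0$ and expressed in flow units. The *stakes* are $g/s$.

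The common prior $\pi^0$ is any distribution under which each arm is good with probability strictly between 0 and 1. Let $\Theta$ be its support and $\Pi$ the set of beliefs with support $\Theta$. For $\pi\in\Pi$, let $p_j(\pi)$ be the probability that arm $j$ is good, and let $\bar p=\max_jp_j$.

Players choose actions simultaneously and hold them fixed for periods of length $\Delta$. Write $\delta=e^{-r\Delta}$, and write $|x|=\sum_jx_j$ for $x\in\mathbb R^M_+$. An action is a vector $k_i\in\mathbb R^M_+$ with $|k_i|\le1$; the remaining effort goes to the safe arm. Effort is *divisible* if all such vectors are allowed. It is *indivisible* if $k_i$ must be zero or a unit vector.

Actions and outcomes are public, and a public uniform random variable is drawn at the start of each period. An *equilibrium* is a perfect Bayesian equilibrium whose beliefs are computed from the public record of experiments. It is *pure* if players never randomize privately. Let $W^\Delta$ and $W_P^\Delta$ be the suprema of the average payoff over all equilibria and over pure equilibria, respectively.

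From the period after a breakthrough, every player can secure the highest feasible payoff $g$. It therefore suffices to describe play before the first breakthrough. If the team has spent cumulative effort $x\in\mathbb R_+^M$, the probability of no breakthrough and the resulting belief are
$$S(x)=\sum_\theta\pi^0(\theta)e^{-\lambda\theta\cdot x},\qquad \pi_x(\theta)=\frac{\pi^0(\theta)e^{-\lambda\theta\cdot x}}{S(x)}.$$
Finally, define
$$p_n^*=\frac{rs}{rg+n\lambda(g-s)},\qquad q=p_N^*<p_1^*.$$

## 4 The Planner's Problem

The benchmark is a planner who maximizes the average payoff in continuous time. A *plan* is a nondecreasing Lipschitz path $x:[0,\infty)\to\mathbb R^M_+$ with $x(0)=0$ and $|\dot x|\le N$, followed until a breakthrough. Integration by parts gives its payoff as $J(x)=s+R_x(0)$, where
$$R_x(t)=\frac{rs}{Nq}\int_t^\infty e^{-r\tau}S(x(\tau))\sum_j\dot x_j(\tau)\,[p_j(\pi_{x(\tau)})-q]\,d\tau \tag{1}$$
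is the surplus still to come at time $t$. The first best is $V_N=\sup_xJ(x)$.

Call a plan *regular* if it runs at full speed $|\dot x|=N$ until a finite time $T\ge0$, stops there, and satisfies
$$\sum_j\frac{\dot x_j(t)}{N}\,p_j(\pi_{x(t)})\ge q\quad\text{for almost all }t<T. \tag{2}$$
Its *terminal belief* is $\pi_{x(T)}$. Define also
$$\nu=\max_{a\ge0,\ |a|=1}\ \min_{\theta\in\Theta}\ a\cdot\theta .$$
For example, $\nu=0$ if all arms might be bad, and $\nu=1/M$ if exactly one arm is good.

**Proposition 4.1 (Planner's Problem)**

1. *$V_N=s$ if and only if $\bar p(\pi^0)\le q$.*
2. *If a plan stops in finite time and $R_x\ge0$ throughout, some regular plan has the same terminal belief and at least the same payoff.*
3. *$V_N$ is the supremum of $J$ over regular plans.*
4. *$\bar p\ge\nu$ on $\Pi$. If $\nu<q$, every plan with $R_x\ge0$ throughout is bounded.*

PROOF: See Appendix B. ∎

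The proposition also holds for $N=1$. Whatever the correlation, a lone agent thus gains from experimenting exactly when $\bar p>p_1^*$.

## 5 Equilibria of the Non-Cooperative Game

Call a regular plan *sustainable* if
$$\bar p(\pi_{x(T)})\ge p_1^*, \tag{3}$$
and *strictly sustainable* if this inequality is strict. Let $U$ and $U^\circ$ be the suprema of $J$ over these two classes, with the value $s$ for an empty class.

**Theorem 5.1 (Second Best)** *Let effort be indivisible.*

1. *For every prior, $\liminf_{\Delta\to0}W_P^\Delta\ge U^\circ$.*
2. *If $\nu<q$, then $\limsup_{\Delta\to0}W_P^\Delta\le U$.*
3. *With the prior and the other parameters fixed, $U^\circ=U$ for all but countably many $g$. For all such $g$ with $\nu<q$, therefore, $W_P^\Delta\to U$.*

PROOF: See Appendix B. ∎

The incentive constraints thus reduce to (2) and (3). Condition (3) appears because the last experiment must pay for itself. Condition (2) is what remains, by Proposition 4.1, of the requirement that players never prefer to quit. An arm left strictly above $p_1^*$ creates a gap between the best and worst continuation equilibria. This gap does not vanish with $\Delta$, while the gain from a one-period deviation does.

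**Theorem 5.2 (Efficiency)** *Let effort be indivisible and $\bar p(\pi^0)>q$. If $\nu>q$, then $W_P^\Delta\to V_N$. If $\nu<q$, then $\limsup_{\Delta\to0}W^\Delta<V_N$.*

PROOF: See Appendix B. ∎

If exactly one of the $M$ arms is good, the condition $\nu>q$ reads
$$\frac gs>\frac{Mr+N\lambda}{r+N\lambda}.$$
For $M=N=2$, the bound is $2(r+\lambda)/(r+2\lambda)$, above which Klein (2013) suggested that trigger strategies would deliver efficiency. Below it, no equilibrium with indivisible effort approaches the first best, unless the planner never starts. The same is true at any stakes once all arms might be bad.

**Theorem 5.3 (Divisible Effort)** *If effort is divisible, then $W_P^\Delta\to V_N$ for every prior and all stakes.*

PROOF: See Appendix B. ∎

The construction also identifies the worst equilibrium. Let $V^\Delta$ be the value of a lone agent with period length $\Delta$. Each player can guarantee it by ignoring the others.

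**Proposition 5.4 (Worst Equilibrium)** *Under either action set, pure equilibria exist. For each prior and all small $\Delta$, some pure equilibrium gives every player exactly $V^\Delta$.*

PROOF: See Appendix B. ∎

The next comparison is in the spirit of Bulow & Klemperer (1996).

**Corollary 5.5 (A Spare Hypothesis)** *Let effort be indivisible. Add one arm that is independent of the others and good with probability in $(p_1^*,1)$. Then $\liminf_{\Delta\to0}W_P^\Delta$ in the enlarged game is at least the first best of the original game.*

PROOF: Every regular plan of the original game leaves the belief about the new arm unchanged, and so is strictly sustainable. Apply Theorem 5.1(1) and Proposition 4.1(3). ∎

The spare arm's own value to a lone agent can be arbitrarily close to $s$. In the limit, it nonetheless does at least as much for the team as a binding contract over the original arms.

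## 6 Independent Hypotheses and Generalized Pessimism

Effort is indivisible in this section. In both cases below all arms might be bad, so $\nu=0$.

**Proposition 6.1 (Independent Hypotheses)** *Let the arms be independent. If $\bar p(\pi^0)<p_1^*$, then $W^\Delta=s$. If $\bar p(\pi^0)>p_1^*$, then $W^\Delta$ and $W_P^\Delta$ both converge to $U$, which the following plan attains. Choose one arm with prior above $p_1^*$, and retire it when its posterior reaches $p_1^*$. Always put full effort on the most likely unretired arms, and stop when none of them is above $q$.*

PROOF: See Appendix B. ∎

This plan explores every hypothesis but one down to the planner's cutoff.

Now consider the setting of Section 6 of Klein (2013), with $N$ players. There are two arms, and either only $A$ is good, or only $B$, or neither. Put
$$\alpha=\frac{p_A}{1-p_A-p_B},\qquad\beta=\frac{p_B}{1-p_A-p_B},$$
$$\psi(z)=(1+z)^{1-q}z^{-q},\qquad\Lambda(p)=p^q(1-p)^{1-q}.$$
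Effort on $A$ lowers only $\alpha$, and effort on $B$ lowers only $\beta$.

If $q<1/2$, let $\alpha^*=q/(1-2q)$, which minimizes $\psi$, and let $F^*=\psi(\alpha^*)/\Lambda(p_1^*)$. Define $\hat\beta>\alpha^*$ and $\hat\alpha$ by
$$\psi(\hat\beta)=\Lambda(q)F^*,\qquad\hat\alpha=\frac{q(1+\hat\beta)}{1-q}.$$
Then $\alpha^*<\hat\alpha<\hat\beta$. If $q\ge1/2$, set $\alpha^*=\hat\alpha=\hat\beta=\infty$. Define a boundary $\beta=b(\alpha)$ as follows:

- for $\alpha\le\alpha^*$, by $p_B=p_1^*$;
- for $\alpha^*\le\alpha\le\hat\alpha$, by $\Lambda(p_B)=\psi(\alpha)/F^*$ and $p_B>q$;
- for $\alpha\ge\hat\alpha$, by $\beta=\hat\beta$.

**Proposition 6.2 (Generalized Pessimism)** *Label the arms so that the prior odds satisfy $\beta_0\ge\alpha_0$. If $\beta_0<b(\alpha_0)$, then $U=s$. Otherwise $U$ is attained by the following full-speed plan.*

1. *Use the more likely arm, or both equally when they are tied, until $\beta=b(\alpha)$.*
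2. *If then $\alpha>\hat\alpha$, use $A$ alone until $\alpha=\hat\alpha$.*
3. *If then $\alpha>\alpha^*$, move along $\beta=b(\alpha)$ until $\alpha=\alpha^*$.*

*Moreover, $W_P^\Delta\to U$ whenever $\beta_0\ne b(\alpha_0)$.*

PROOF: See Appendix B. ∎

In the second phase, all effort goes to the less likely hypothesis. In the third, the plan just breaks even. It uses $A$ although $p_A<q$, because the failures raise $p_B$ to $p_1^*$.

For example, take $N=2$, $r=\lambda$ and $g/s=3/2$, so that $q=0.4$, $p_1^*=0.5$ and $\hat\beta\approx3.54$. At a symmetric prior $p_A=p_B=p<0.5$, a lone agent never experiments. Yet the best pure equilibrium earns a positive limit surplus whenever $p>\hat\beta/(1+2\hat\beta)\approx0.438$.

## 7 Conclusion

With indivisible effort and conclusive breakthroughs, the single-agent cutoff restricts where a team can stop, but it applies to just one hypothesis. The correlation structure determines what it costs to keep that hypothesis in reserve.

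Some questions remain open for indivisible effort. I have not settled the boundary case $\nu=q$ or the exceptional stakes in Theorem 5.1. With correlated arms and $\nu<q$, private randomization cannot restore efficiency, but I have not determined how far it can improve on $U$. The proofs also use the symmetry of the players and the equal productivity of good arms.

# Appendix

## A Auxiliary Results

Throughout, $\Delta\le1$, and $c,C$ denote positive constants that depend only on $N,M,r,\lambda,s,g$. The threshold in "for small $\Delta$" may depend on the constants $\eta,\varepsilon,\kappa$ below. It never depends on the current belief or on the index $n$. Both action sets are covered unless stated otherwise. Let $\Pi_\eta=\{\pi\in\Pi:\bar p\le1-\eta\}$.

### One-Period Payoffs

Fix a belief $\pi$ and an action profile $k$, and let $K=\sum_ik_i$. Let $S_k=\sum_\theta\pi(\theta)e^{-\lambda\Delta\theta\cdot K}$, and let $\pi_k$ be the *successor* belief if there is no breakthrough. Then $\|\pi_k-\pi\|_1\le C\Delta$. For a function $f$ on $\Pi$, define
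$$m(k_i)=s+\sum_jk_{ij}(gp_j-s),\qquad P_kf=S_kf(\pi_k)+(1-S_k)g,$$
$$Q_i(k,f)=(1-\delta)m(k_i)+\delta P_kf,\qquad\bar Q=\frac1N\sum_iQ_i.$$
Let $\sigma(k)=\bar Q(k,s)-s$, so that
$$\bar Q(k,f)-s=\sigma(k)+\delta S_k[f(\pi_k)-s].$$
Let $\gamma_i(k)=Q_i(k,s)-Q_i((0,k_{-i}),s)$ be player $i$'s gain from his own effort if play stops after this period. The inequalities $z-z^2/2\le1-e^{-z}\le z$ and $\delta r\Delta\le1-\delta$ give
$$0\le\frac{(1-\delta)s}{Nq}\sum_jK_j(p_j-q)-\sigma(k)\le C\Delta^2|K|, \tag{A.1}$$
$$\gamma_i(k)\le\frac{(1-\delta)s}{p_1^*}\sum_jk_{ij}(p_j-p_1^*). \tag{A.2}$$

A sequence of profiles $k^0,k^1,\dots$ generates a piecewise linear plan $x^\Delta$. If $x^\Delta\to x$ locally uniformly, then
$$\sum_{n:\,n\Delta\ge t}\delta^nS(x^\Delta(n\Delta))\,\sigma(k^n)\ \to\ R_x(t)\quad\text{uniformly in }t, \tag{A.3}$$
where $\sigma(k^n)$ is evaluated at the period-$n$ belief. Indeed, the sum is $R_{x^\Delta}(t)+O(\Delta)$ by (A.1). In (1), the derivatives $\dot x^\Delta$ converge weak-$*$, while the other factors converge locally uniformly and are exponentially bounded.

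Every plan is such a limit, even with indivisible effort. It suffices to take blocks of $\lceil\Delta^{-1/2}\rceil$ periods and round each arm's effort in each block down to a multiple of $\Delta$.

### The Single-Agent Value

Write $V=V^\Delta$ and $\mathcal Tf=\sup_{k_1}Q_1((k_1,0,\dots,0),f)$, so that $V=\mathcal TV$. Also, $V$ is a supremum over strategies of linear functions $\sum_\theta\pi(\theta)v_\theta$ with $0\le v_\theta\le g$. Hence $V$ is Lipschitz, uniformly in $\Delta$. Since
$$g-P_kV=\inf_v\sum_\theta\pi(\theta)e^{-\lambda\Delta\theta\cdot K}(g-v_\theta),$$
we have
$$0\le P_kV-V\le\lambda\Delta|K|(g-V). \tag{A.4}$$
I use three further facts.

**(V1)** $V\ge\max\{s,g\bar p\}$, and $V=s$ if $\bar p\le p_1^*$. The latter follows from Proposition 4.1(1) with $N=1$.

**(V2)** For each $\varepsilon>0$, $V-s$ is bounded away from zero on $\{\bar p\ge p_1^*+\varepsilon\}$, uniformly in small $\Delta$. To see this, use the best arm for a fixed short time and apply (A.1) with $N=1$.

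**(V3)** For each $\eta>0$ there is $c_0(\eta)>0$ such that $V-g\bar p\ge c_0(\eta)$ on $\Pi_\eta$. Indeed, using the best arm for a time $\tau$ and quitting if it has failed yields at least $g\bar p+e^{-r\tau}(\eta s-ge^{-\lambda\tau})$. Take $\tau$ large.

### A Family of Pure Equilibria

Let $E(\pi)=[\ell(\pi),u(\pi)]\subseteq[0,g]$ be a correspondence on $\Pi$ with nonempty values and closed graph. A pair $(k,w)$ with $w\in E(\pi_k)$ is *enforceable* at $\pi$ if
$$Q_i(k,w)\ge Q_i((k_i',k_{-i}),\ell)\quad\text{for all }i\text{ and }k_i'.$$
Its *value* is $\bar Q(k,w)$. Let $\mathcal B(E)(\pi)$ be the convex hull of these values.

For an upper semicontinuous selection $f$ from $E$, let $k^f$ maximize the potential
$$\Phi_f(k)=(1-\delta)\sum_im(k_i)+\delta P_kf.$$
A deviation by player $i$ changes $\Phi_f$ and $Q_i(\cdot,f)$ by the same amount. As $f\ge\ell$, the pair $(k^f,f(\pi_{k^f}))$ is enforceable.

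Set $E_0\equiv[0,g]$, $E_{n+1}=\mathcal B(E_n)$ and $E_\infty=\bigcap_nE_n$. Write $E_n=[\ell_n,u_n]$, and from now on let $u=u_\infty$.

**Lemma A.1** *The $E_n$ are nested, with nonempty values and closed graphs, and $E_\infty=\mathcal B(E_\infty)$. Each element of $E_\infty(\pi)$ is every player's payoff in some pure equilibrium at $\pi$. In particular, $u_n\ge u\ge\ell_\infty\ge V$.*

PROOF: If $E$ has closed graph, its upper endpoint is upper semicontinuous, so the potential supplies an enforceable pair. Its lower endpoint is lower semicontinuous, so enforceability is preserved under limits of $(\pi,k,w)$. Thus $\mathcal B(E)$ has nonempty values and closed graph.

The operator $\mathcal B$ is monotone and $E_1\subseteq E_0$. This gives nesting and $\mathcal B(E_\infty)\subseteq E_\infty$. Conversely, take pairs that generate $u_{n+1}(\pi)$ and pass to a convergent subsequence. The limit is enforceable for every $E_n$, hence for $E_\infty$, and has value $u(\pi)$. The same argument applies to $\ell_\infty(\pi)$.

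To deliver $v\in E_\infty(\pi)$, let the public device choose between the pairs generating the two endpoints, with mean value $v$. Let it also permute the players' roles uniformly. Continue with $w$ if nobody deviates and with $\ell_\infty$ otherwise. Closed graphs allow measurable choices. Every player obtains $v$, and the one-shot deviation principle applies. ∎

### Rewards and Punishments

**Lemma A.2** *Let $\kappa,\eta>0$. There is $c(\kappa,\eta)>0$ such that the following hold for small $\Delta$.*

1. *If $n\le\infty$, $\pi\in\Pi_\eta$ and $u_n(\pi)\ge s+\kappa$, then $u_n(\pi)\ge V(\pi)+c(\kappa,\eta)$.*
2. *If effort is indivisible, then $(1-\delta)s+\delta u\ge V$ on $\Pi_\eta$.*

PROOF: Put $D=u-V\ge0$ and $\omega=V-\max\{s,g\bar p\}\ge0$. Let $h$ be the profile whose entries are the first $N$ actions of an optimal single-agent strategy at $\pi$. Iterating $V=\mathcal TV$ gives
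$$V=(1-\delta)\sum_im(h_i)+\delta^NP_hV+O(\Delta^2).$$
Since $P_hV=V+O(\Delta)$, it follows that
$$\Phi_V(h)=V+(N-1)(1-\delta)V+O(\Delta^2).$$
Next,
$$u\ge\bar Q(k^u,u)=\Phi_u(k^u)-\tfrac{N-1}{N}(1-\delta)\sum_im(k^u_i),$$
and $\Phi_u(k^u)\ge\Phi_u(h)=\Phi_V(h)+\delta S_hD(\pi_h)$. Therefore
$$D(\pi)\ge\tfrac{N-1}{N}(1-\delta)\sum_i[V-m(k_i^u)]-C\Delta^2+\delta S_hD(\pi_h). \tag{A.5}$$

(1) Each bracket is at least $\omega$, so the first term is at least $(1-\delta)\omega$. In one period, $\omega$ changes by at most $C'\Delta$ for some constant $C'$. Iterate (A.5) for $\lfloor\omega(\pi)/(2C'\Delta)\rfloor$ periods. Over this bounded length of time, $\omega$ stays at least $\omega(\pi)/2$, and the products of the factors $\delta S_h$ stay bounded away from zero. Hence
$$D\ge c\omega^2-C\Delta.$$
If $V-s\le\kappa/2$, the claim is immediate. Otherwise $\omega\ge\min\{\kappa/2,c_0(\eta)\}$, and it follows from $u_n-V\ge D$.

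(2) We need $D\ge(1-\delta)(u-s)$. If $u-s\ge c_0(\eta)/4$, use part (1). Suppose instead that $u-s<c_0(\eta)/4$. If $k^u\ne0$, some player uses a risky arm, so (V3) and (A.5) give
$$D\ge(1-\delta)c_0(\eta)/2-C\Delta^2\ge(1-\delta)c_0(\eta)/4.$$
If $k^u=0$, maximality of the potential gives $(1-\delta)s+\delta u\ge\mathcal Tu\ge\mathcal TV=V$. ∎

Near certainty, rewards may be too small to enforce a suspension of experimentation. The next lemma shows that this does not weaken punishments elsewhere. Put
$$\Gamma=\frac{4M^2g(2r+\lambda)}{\lambda},\qquad\eta_0=\min\Big\{\frac{rg}{N\lambda\Gamma},\frac{g-s}{2g},\frac{1-p_1^*}{4}\Big\}.$$
For $0<\eta\le\eta_0$, define
$$y=\prod_j(1-p_j)^{1/M},\qquad L=V+\Gamma(\eta-y)^+,\qquad\eta'=(\eta/2)^M.$$
Since $y\ge1-\bar p$, we have $L=V$ on $\Pi_\eta$, and $g-V\le gy$ everywhere.

**Lemma A.3** *For small $\Delta$, if $\ell_n\le L$ on $\Pi$ and $(1-\delta)s+\delta u_n\ge V$ on $\Pi_{\eta'}$, then $\ell_{n+1}\le L$ on $\Pi$.*

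PROOF: *Step 1: an estimate near certainty.* Let $H=V+\Gamma(\eta-y)$, so that $L=\max\{V,H\}$. Suppose $y\le(1+1/M)\eta$. Fix a profile $k$ and put $z=\sum_jK_j(1-p_j)$.

Effort on arm $j$ does not reduce the weight of states with $\theta_j=0$. Hence $S_k(1-p_j(\pi_k))\ge(1-p_j)e^{-\lambda\Delta(|K|-K_j)}$. Taking geometric means,
$$y-S_ky(\pi_k)\le\lambda\Delta|K|(1-1/M)y\le\lambda\Delta|K|(1-M^{-2})\eta.$$
Also $S_k-1\le-\lambda\Delta(|K|-z)+(\lambda\Delta|K|)^2/2$. Combining these with (A.4), for $N\lambda\Delta\le M^{-2}$,
$$P_kH-H\le\lambda\Delta\eta\Big[\Big(2g-\frac{\Gamma}{2M^2}\Big)|K|+\Gamma z\Big].$$
Moreover, $\sum_i[m(k_i)-V]\le2g\eta|K|-gz$. The same bound holds for $m(k_1)-V$ if all other players are safe.

For small $\Delta$ we have $\delta r\Delta\le1-\delta\le2\delta r\Delta$. Thus, for $\chi\in\{1/N,1\}$,
$$\begin{aligned}&\chi(1-\delta)(2g\eta|K|-gz)+\delta(P_kH-H)\\&\qquad\le\delta\Delta\Big[\eta|K|\Big(4rg+2\lambda g-\frac{\lambda\Gamma}{2M^2}\Big)+z\Big(\lambda\Gamma\eta-\frac{rg}{N}\Big)\Big]\le0.\end{aligned}$$
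So both $\bar Q(k,H)$ and $\mathcal TH$ are at most $(1-\delta)V+\delta H\le L$.

In one period, $\log y$ changes by at most $N\lambda\Delta$. If $y>(1+1/M)\eta$, we therefore have $L=V$ at all successors. Since $\mathcal TL=\max\{\mathcal TV,\mathcal TH\}$, it follows that $\mathcal TL\le L$ everywhere.

*Step 2: the punishment.* Let $c_1=c((g-s)/2,\eta')$ be the constant from Lemma A.2, and let $\varepsilon=\min\{\eta/2,c_1/(2\Gamma)\}$.

Suppose $y\le\eta-\varepsilon$. Then $L=H$ at all successors. The function $f=\min\{u_n,L\}$ is an upper semicontinuous selection from $E_n$. Hence
$$\ell_{n+1}\le\bar Q(k^f,f)\le\bar Q(k^f,H)\le L.$$

Suppose $y>\eta-\varepsilon$, so that $\pi\in\Pi_{\eta'}$. I claim that $L\le(1-\delta)s+\delta u_n$. For $y\ge\eta$, this is the hypothesis. For $y<\eta$, we have $V\ge g(1-\eta)\ge s+(g-s)/2$. Then $u_n\ge V+c_1$ while $L\le V+c_1/2$, which proves the claim for small $\Delta$. Consequently,
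$$(1-\delta)s+\delta\ell_n\le\mathcal T\ell_n\le\mathcal TL\le L\le(1-\delta)s+\delta u_n.$$
Choose $w\in E_n(\pi)$ with $(1-\delta)s+\delta w=\mathcal T\ell_n$. The pair $(0,w)$ is enforceable, and its value is at most $L$. ∎

**Lemma A.4** *Let $\kappa>0$ and $n\le\infty$. For small $\Delta$, if $\ell_n\le L$, $\pi\in\Pi_{2\eta}$ and $u_n(\pi_k)\ge s+\kappa$, then $u_{n+1}(\pi)\ge\bar Q(k,u_n)$.*

PROOF: All successors lie in $\Pi_\eta$, where $L=V$. A deviation thus yields at most $V(\pi)+C\Delta$. By Lemma A.2(1), compliance followed by $u_n(\pi_k)$ yields at least $V(\pi)+c(\kappa,\eta)-C\Delta$. ∎

### Experimentation Without a Last Period

**Lemma A.5** *Let $0<2\varepsilon<p_1^*-q$, and put $d=(\bar p-q-\varepsilon)^+$. Suppose that effort is divisible or that $\nu\ge q+2\varepsilon$. There is $\kappa>0$ such that, for each $\eta\le\eta_0$ and small $\Delta$, we have $u\ge s+\kappa d$ and $\ell_\infty\le L$ on $\Pi$.*

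PROOF: I show by induction that $u_n\ge s+\kappa d$ and $\ell_n\le L$. Both hold for $n=0$ if $\kappa\le g-s$. Assume they hold for $n$.

Wherever $V>s$, we have $\bar p>p_1^*$ and hence $u_n\ge s+\kappa\varepsilon$. Lemma A.2(1) then gives $(1-\delta)s+\delta u_n\ge V$ at such beliefs in $\Pi_{\eta'}$. This inequality is trivial where $V=s$. Lemma A.3 yields $\ell_{n+1}\le L$.

The bound on $u_{n+1}$ is trivial if $d=0$. If $\bar p\ge(1+p_1^*)/2$, it follows from (V2) for small $\kappa$. At all other beliefs, $\pi\in\Pi_{2\eta}$. Let every player put intensity $a$ on the same most likely arm, where $a=1$ if $d\ge\varepsilon/2$ and $a=d$ otherwise. The second case cannot occur if $\nu\ge q+2\varepsilon$.

For this profile, $d(\pi_k)\ge d-N\lambda\Delta a$. Using (A.1) and $a\ge d$,
$$\bar Q(k,u_n)-s\ge\kappa d+a\Big[\frac{(1-\delta)s\varepsilon}{q}-C\Delta^2-\kappa(r+2N\lambda)\Delta\Big]\ge\kappa d,$$
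provided $\kappa$ is small relative to $\varepsilon$, and $\Delta$ is small.

It remains to enforce the profile. If $d\ge\varepsilon/2$, then $u_n(\pi_k)\ge s+\kappa\varepsilon/4$, and Lemma A.4 applies. If $d<\varepsilon/2$, then $\bar p<p_1^*$ at $\pi$ and at all successors, so $\ell_n\le s$ there. By (A.2), a deviation yields at most
$$Q_i((0,k_{-i}),s)\le s+N\lambda(g-s)\Delta d.$$
For small $\Delta$ this is below $s+\kappa d$, which each player obtains at least by complying. ∎

We have now shown, under both action sets, that
$$V\le\ell_\infty\le L\quad\text{for each }\eta\le\eta_0\text{ and small }\Delta. \tag{A.6}$$
For indivisible effort, this follows by induction from Lemmas A.2(2) and A.3. For divisible effort, it follows from Lemma A.5.

**Lemma A.6** *Let $x$ be a regular plan. Suppose there are $\kappa>0$ and a neighborhood of its terminal belief on which $u\ge s+\kappa$ for all small $\Delta$. Then $\liminf_{\Delta\to0}u(\pi^0)\ge J(x)$.*

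PROOF: Approximate $x$ by profiles $k^0,\dots,k^{\bar n-1}$, where $\bar n=\lceil T/\Delta\rceil$. Let $\pi^n$ and $S^n$ be the associated beliefs and survival probabilities. Total effort is bounded, so these beliefs lie in $\Pi_{2\eta}$ for some fixed $\eta\le\eta_0$. I claim that
$$\delta^nS^n[u(\pi^n)-s]\ge\sum_{t=n}^{\bar n-1}\delta^tS^t\sigma(k^t)+\delta^{\bar n}S^{\bar n}\kappa.$$
This holds for $n=\bar n$. By (A.3) and $R_x\ge0$, for small $\Delta$ the right-hand side is at least $\kappa'=\frac12\kappa e^{-(r+N\lambda)(T+1)}$ for every $n$.

The claim for $n+1$ therefore gives $u(\pi^{n+1})\ge s+\kappa'$. By (A.6) and Lemma A.4, $u(\pi^n)\ge\bar Q(k^n,u)$, which proves the claim for $n$. Now set $n=0$ and use (A.3). ∎

## B Proofs

### Proof of Proposition 4.1

Let $\varphi(x)=S(x)e^{\lambda q|x|}$. Its logarithm is convex, being a log-sum-exp function plus a linear one. Moreover, $\partial_j\log\varphi=\lambda(q-p_j(\pi_x))$. Condition (2) thus says that $\varphi(x(t))$ is nonincreasing.

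With $c_N=rs/(N\lambda q)$, integration by parts in (1) gives
$$R_x(t)=c_N\int_t^\infty[\varphi(x(t))-\varphi(x(\tau))]\,(r+\lambda q|\dot x(\tau)|)\,e^{-r\tau-\lambda q|x(\tau)|}\,d\tau. \tag{B.1}$$
For a plan that runs at full speed until it stops, we similarly have, with $\rho=r+N\lambda q$,
$$J(x)=s+c_N\int_0^\infty\rho e^{-\rho t}[1-\varphi(x(t))]\,dt. \tag{B.2}$$

(1) If $\bar p(\pi^0)\le q$, convexity gives $\varphi\ge1$ on $\mathbb R^M_+$. Then $R_x(0)\le0$ for every plan, by (B.1). Otherwise a short experiment on the best arm is profitable.

(2) Let $t$ minimize $\varphi(x(t))$. By (B.1), $R_x(t)\ge0$ forces $\varphi$ to be constant from $t$ onward. So $\varphi$ never falls below its terminal value $\varphi_T$.

Traverse the same curve at full speed. This multiplies the surplus earned at the original time $t$ by $G(t)=e^{r(t-|x(t)|/N)}$, which is nondecreasing with $G(0)=1$. The new surplus is
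$$-\int G\,dR_x=R_x(0)+\int R_x\,dG\ge R_x(0).$$

Now consider all full-speed plans that have the same endpoint and satisfy $\varphi\ge\varphi_T$ throughout. By Arzelà–Ascoli, (B.2) has a maximizer $\tilde x$ in this class. Put $f(t)=\log\varphi(\tilde x(t))$.

The function $f$ is locally convex on $\{f>\log\varphi_T\}$. Otherwise, near some point of this set, there would be arbitrarily short intervals inside which $f$ lies strictly above its chord. Replace $\tilde x$ on such an interval by a straight segment. This respects $\varphi\ge\varphi_T$ by continuity. By convexity of $\log\varphi$, it puts $f$ weakly below the chord, and so strictly raises (B.2).

Hence no component of $\{f>\log\varphi_T\}$ has $f=\log\varphi_T$ at both ends. The set is therefore empty or an initial interval, on which $f$ is convex and falls to its minimum. Thus $f$ is nonincreasing and $\tilde x$ is regular.

(3) Any plan can be stopped at a large finite time with arbitrarily small loss. Among all stopping times up to that one, choose the most profitable. The resulting plan has $R_x\ge0$, so (2) applies.

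(4) If $a$ attains $\nu$, then $\bar p(\pi)\ge\sum_\theta\pi(\theta)\,a\cdot\theta\ge\nu$. Next, for each $x$, some $\theta\in\Theta$ has $\theta\cdot x\le\nu|x|$. Hence
$$\varphi(x)\ge e^{\lambda(q-\nu)|x|}\min_{\theta\in\Theta}\pi^0(\theta).$$
If $\nu<q$ and a plan is unbounded, then $\varphi(x(t))\to\infty$. At a time $t$ that minimizes $\varphi(x(t))$, (B.1) gives $R_x(t)<0$. ∎

### Proof of Theorem 5.1

(1) Near the terminal belief of a strictly sustainable plan, (V2) gives $u\ge V\ge s+\kappa$ for some $\kappa>0$. Apply Lemma A.6.

(2) Write $W(\pi)$ for $W_P^\Delta$ at the belief $\pi$, and let $Z=\{\pi\in\Pi:\bar p\ge p_1^*\}$. I first establish the following property.

> (∗) If $W(\pi)>s$, there is $k\ne0$ such that $W(\pi)\le\bar Q(k,W)$, and either $W(\pi_k)>s$ or $\pi\in Z$.

Consider the finitely many profiles that pure equilibria play in the first period. Choose one that maximizes $\bar Q(k,W)$. Then $W(\pi)\le\bar Q(k,W)$. We have $k\ne0$, since otherwise $W-s\le\delta(W-s)$.

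If $W(\pi_k)=s$, every player's continuation payoff after $k$ equals $s$, because none can be lower. A player who experiments could instead play safe until a breakthrough, so $\gamma_i(k)\ge0$. By (A.2), $\pi\in Z$. This proves (∗).

Take a sequence $\Delta\to0$ along which $W(\pi^0)$ tends to its upper limit, which we may assume exceeds $s$. Starting from $\pi^0$, apply (∗) repeatedly. Stop at the first $\bar n\le\infty$ with $W(\pi^{\bar n})=s$. If $\bar n$ is finite, then $\pi^{\bar n-1}\in Z$. Iterating the inequality in (∗) shows that all the sums in (A.3) are nonnegative, and that the full sum is at least $W(\pi^0)-s$.

Along a subsequence, the effort paths converge locally uniformly to a plan $x$, and $\bar n\Delta\to T\in[0,\infty]$. By (A.3),
$$R_x\ge0\qquad\text{and}\qquad J(x)\ge\limsup W(\pi^0).$$
Indivisibility gives $|x(t)|\ge t$ for $t<T$. So $T$ is finite by Proposition 4.1(4). As $Z$ is closed in $\Pi$, the terminal belief lies in $Z$. Proposition 4.1(2) now supplies a sustainable plan with payoff at least $J(x)$.

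(3) Both cutoffs decrease strictly in $g$. A plan that is sustainable at $g$ is therefore strictly sustainable at every $g'>g$, and by (1) its payoff is no lower. Thus $U(g)\le U^\circ(g')\le U(g')$. The monotone function $U$ has at most countably many discontinuities, and it equals $U^\circ$ wherever it is continuous. ∎

### Proof of Theorem 5.2

Suppose $\nu>q$. For small $\varepsilon$, Lemma A.5 and $\bar p\ge\nu$ give $u\ge s+\kappa\varepsilon$ on all of $\Pi$. Lemma A.6 then applies to every regular plan. Proposition 4.1(3) and $W_P^\Delta\le V_N$ give the result.

Suppose $\nu<q$, and now let $W(\pi)$ denote the supremum over all equilibria. I claim that (∗) holds with
$$Z=\Big\{\pi\in\Pi:\ \bar p\ge\min\big\{p_1^*,\ q+c_2\min_jp_j\big\}\Big\}$$
for a constant $c_2>0$ that does not depend on $\Delta$.

Let $W(\pi)>s$. A maximizer $k$ of $\bar Q(\cdot,W)$ satisfies $W(\pi)\le\bar Q(k,W)$, and it is nonzero as before. We are done unless $W(\pi_k)=s$ and $\pi\notin Z$. In that case, (A.1) gives
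$$W(\pi)-s\le\sigma(k)\le\frac{rs}{q}\,c_2\Delta\min_jp_j. \tag{B.3}$$

Take an equilibrium at $\pi$ with average payoff above $s$. Let $\tau$ be the first period in which someone experiments; it is finite with positive probability. Let $k^\tau$ be the profile played then, and let $w_i$ be player $i$'s continuation payoff if it fails.

Suppose player $i$ instead plays safe until a breakthrough. Keeping all random draws the same, the others' actions through period $\tau$ are unchanged, and he secures at least $s$ afterward. Hence
$$\mathrm E\Big[\mathbf 1_{\tau<\infty}\,\delta^\tau\big(\gamma_i(k^\tau)+\delta S_{k^\tau}(w_i-s)\big)\Big]\ge0.$$
Summing over $i$, we find a profile $h\ne0$ with
$$\sum_i\gamma_i(h)+N\delta S_h[W(\pi_h)-s]\ge0.$$
Since $\bar p<p_1^*$, the first sum is negative by (A.2). So $W(\pi_h)>s$. The same inequality gives
$$\bar Q(h,W)-s\ge\frac1N\sum_i\delta(g-s)\big(1-S_{(0,h_{-i})}\big)\ge c\Delta\min_jp_j,$$
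because at least one player has an opponent who experiments. For small $c_2$, comparison with (B.3) shows that $h$ satisfies (∗).

The limiting argument in the proof of Theorem 5.1(2) now yields a plan $x$ with $J(x)\ge\limsup W^\Delta$. This plan stops in finite time at a belief in $Z$, where $\bar p>q$. A short further experiment strictly improves it, so $J(x)<V_N$. ∎

### Proofs of Theorem 5.3 and Proposition 5.4

Theorem 5.3 is trivial if $V_N=s$. Otherwise take a regular plan with $J(x)>s$. Let $t_1$ be the first time at which $\varphi(x(t))$ attains its minimum, so that $R_x(t_1)=0$. There are times $t<t_1$, arbitrarily close to $t_1$, at which $\varphi(x(t))$ has a negative derivative. At such times, $\bar p>q$.

Stop the plan at such a time, and choose $\varepsilon$ in Lemma A.5 so small that $d>0$ at the terminal belief. Lemma A.6 then gives $\liminf u(\pi^0)\ge J(x)-R_x(t)$. Let $t\uparrow t_1$ and apply Proposition 4.1(3).

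Proposition 5.4 follows from Lemma A.1 and (A.6), with $\eta$ so small that $\pi^0\in\Pi_\eta$. ∎

### Proof of Proposition 6.1

Under independence, failures never raise a posterior. Let $n(\pi)$ be the number of failed experiments needed to bring every $p_j$ to $q$ or below. I show by induction on $n(\pi)$ that $W^\Delta(\pi)=s$ at every product belief with $\bar p<p_1^*$.

A failed experiment on an arm with $p_j>q$ lowers $n(\pi)$. It is therefore followed by the payoff $s$, whatever the others do. By (A.2), it is strictly worse than playing safe until a breakthrough. So only arms with $p_j\le q$ are used, and $n(\pi)$ stays constant. By (A.1), the average payoff is then at most $s$, which completes the induction.

It follows that (∗) holds for $W^\Delta$ with $Z=\{\bar p\ge p_1^*\}$. As in the proof of Theorem 5.1(2), $\limsup W^\Delta\le U$.

To compute $U$, write
$$\log\varphi(x)=-\lambda\sum_j\int_0^{x_j}[p_j(z)-q]\,dz,$$
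where $p_j(z)$ is arm $j$'s posterior after effort $z$. Each $p_j(z)$ is decreasing. Condition (3) forbids, for one arm with prior at least $p_1^*$, all effort at posteriors below $p_1^*$. The forbidden part of the sum is the same whichever such arm is chosen.

Taking the highest available posteriors first, and stopping at $q$, thus minimizes $\varphi(x(t))$ at every $t$. By (B.2), the stated plan attains $U$. Retiring the chosen arm slightly earlier gives a strictly sustainable plan with almost the same payoff. Hence $U^\circ=U$. ∎

### Proof of Proposition 6.2

Here $\varphi$ is proportional to
$$F(\alpha,\beta)=\frac{1+\alpha+\beta}{(\alpha\beta)^q}=\frac{\psi(\alpha)}{\Lambda(p_B)}=\frac{\psi(\beta)}{\Lambda(p_A)}.$$
The function $\psi$ decreases below $\alpha^*$ and increases above it. The function $\Lambda$ has a single peak at $q$.

*Step 1: the boundary.* At $(\hat\alpha,\hat\beta)$ we have $p_A=q<p_B$ and $F=F^*$, so $b$ is continuous. Along the boundary, direct substitution gives $p_A<q<p_B$ for $\alpha\le\alpha^*$. On the middle piece, $F=F^*$, $q<p_B\le p_1^*$, and
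$$\frac{d\log b}{d\log\alpha}=\frac{q-p_A}{p_B-q}.$$
If $p_A=q$ on this piece, then $b>\alpha\ge\alpha^*$ and $\psi(b)=\psi(\hat\beta)$. This forces $(\alpha,b)=(\hat\alpha,\hat\beta)$. Hence $p_A<q$ on the boundary for $\alpha<\hat\alpha$, and $b$ increases there. It also follows that $b(z)>z$ for all $z<\hat\beta$.

*Step 2: necessary conditions.* Consider a regular plan that ends with $p_B\ge p_1^*$. Since $F$ is nonincreasing along it, its terminal value shows that
$$F\ge\underline F:=\frac{\psi(\min\{\alpha_0,\alpha^*\})}{\Lambda(p_1^*)}$$
throughout. I claim that also $\beta\ge b(\alpha)$ throughout.

Once $\alpha\le\alpha^*$, the quantity $\Lambda(p_B)=\psi(\alpha)/F$ is nondecreasing, and so is at most $\Lambda(p_1^*)$. Continuity and the terminal condition give $p_B\ge p_1^*$.

While $\alpha^*<\alpha<\hat\beta$, we have $\Lambda(p_B)\le\psi(\alpha)/F^*<\Lambda(q)$. So $p_B$ cannot cross $q$ once $\alpha<\hat\beta$, and it must lie above $q$. This proves the claim for $\alpha\le\hat\alpha$.

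If $\alpha>\hat\alpha$, the plan either reaches $\alpha=\hat\alpha$ later, with $\beta\ge\hat\beta$, or ends with $\beta\ge p_1^*(1+\hat\alpha)/(1-p_1^*)\ge\hat\beta$. As $\beta$ is nonincreasing, the claim follows.

Symmetrically, a regular plan that ends with $p_A\ge p_1^*$ satisfies $\alpha\ge b(\beta)$ throughout. Since $\beta_0\ge\alpha_0$, Step 1 shows that this requires $\beta_0\ge\alpha_0\ge\hat\beta$. In that case $\beta_0\ge b(\alpha_0)$, and again $F\ge F^*=\underline F$. Hence no sustainable plan exists if $\beta_0<b(\alpha_0)$.

*Step 3: optimality.* Let $\beta_0\ge b(\alpha_0)$. In the first two phases of the stated plan, each arm in use has posterior at least $q$. For $\alpha_0\le\hat\alpha$, this follows from Step 1. Otherwise it follows from $\hat\beta>\alpha^*$ and the definition of $\hat\alpha$. These phases end at a time $t^*$ with $F=\underline F$. The third phase is feasible by Step 1 and keeps $F$ constant. The plan ends with $p_B=p_1^*$, so it is sustainable.

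By (B.2), it suffices to show that this plan minimizes $F$ at every time. For $t\ge t^*$, this follows from Step 2. For $t<t^*$, all sustainable plans that are still running have the same product $\zeta=\alpha\beta$. Given $\zeta$, the function $F$ increases in $\max\{\alpha,\beta\}$.

Every such plan satisfies $\max\{\alpha,\beta\}\ge\max\{\sqrt\zeta,\zeta/\alpha_0\}$. If $\alpha_0>\hat\alpha$, then $\zeta>\hat\alpha\hat\beta$, and Step 2 also gives $\max\{\alpha,\beta\}\ge\hat\beta$. The stated plan attains the largest applicable bound. A plan that has already stopped does no better, since $F$ is nonincreasing along the stated plan.

Finally, if $\beta_0\ne b(\alpha_0)$, the resulting payoff is continuous in $g$. By the proof of Theorem 5.1(3), $U^\circ=U$, and convergence follows. ∎
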